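\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Out}{Out}
\DeclareMathOperator{\dist}{dist}

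\title{The Low-Degree Conjecture is False\\ for All but the Largest Symmetry Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hopkins's \emph{low-degree conjecture} predicts that a sufficiently symmetric distribution on $\{\pm1\}^N$ with vanishing low-degree advantage becomes, after a little noise, indistinguishable from uniform in polynomial time. The prediction is known to be false when the symmetry relabels the vertices of a graph or hypergraph. It is known to be true when the symmetry permutes all $N$ coordinates freely. We determine how much symmetry the conjecture needs.

For primitive permutation groups the answer is exact: the conjecture holds for $A_N$ and $S_N$ and for no other group. Every other primitive group preserves a distribution that has zero advantage up to degree $N^{\Omega(1)}$ and that a polynomial-time test detects under constant noise. The test runs Gaussian elimination on rare events, which noise erases but almost never corrupts.

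Without any primitivity assumption, we show that the conjecture fails for every permutation group $G$ with $\log|G|\le N/2^{(\log\log N)^{1.1}}$. This range is optimal up to a factor $N^{o(1)}$, because the conjecture holds for $S_N$.
\end{abstract}

\section{Introduction}

In an average-case detection problem, one must decide whether an input came from a \emph{null} distribution or from a distribution with a \emph{planted} signal. Many such problems can be solved by exhaustive search at signal strengths where no efficient algorithm is known. Reductions between these problems are scarce, so evidence of hardness usually comes from a proxy for efficient computation. The most widely used proxy is the class of low-degree polynomials (see the surveys \cite{KWB19,Wein25}).

\begin{definition}[Low-Degree Advantage]
Let $Q$ be the uniform distribution on $\{\pm1\}^N$. The degree-$D$ advantage of a distribution $P$ on $\{\pm1\}^N$ is
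\[
\Adv_{\le D}(P,Q)=\max_{1\le\deg f\le D}\frac{\E_Pf-\E_Qf}{\sqrt{\Var_Qf}},
\]
where $f$ is multilinear. It is zero exactly when $P$ is \emph{$D$-wise uniform}, meaning that any $D$ coordinates are independent and uniform.
\end{definition}

\paragraph{The Low-Degree Conjecture}
A small advantage does not imply hardness by itself, since Gaussian elimination detects linear equations that low-degree polynomials cannot see. Hopkins \cite{Hop18} proposed two safeguards, noise and symmetry. Let $T_\eps P$ be obtained from $P$ by resampling each coordinate independently with probability $\eps$. We state his conjecture with the symmetry group $G\le S_N$ as a parameter.

\begin{conjecture}[The Low-Degree Conjecture for $G$]\label{conj}
Suppose that $P$ is $G$-invariant and that $\Adv_{\le D}(P,Q)=o(1)$ for some $D\ge(\log N)^{1+\Omega(1)}$. Then for every fixed $\eps>0$, no polynomial-time test distinguishes $T_\eps P$ from $Q$ with probability $1-o(1)$.
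\end{conjecture}

Hopkins took $G$ to be $S_m$ acting on the $j$-subsets of $[m]$, and he assumed only that the advantage is bounded. For a general group the test has to be told what the symmetry is. We therefore allow it polynomially many bits of advice that depend on $G$ and on the parameters $D,\eps$.

\paragraph{How much symmetry is enough?}
Holmgren and Wein \cite{HW21} used error-correcting codes to refute the conjecture for the trivial group. Buhai, Hsieh, Jain and Kothari \cite{BHJK25} made Reed--Solomon list decoding survive a relabeling of vertices. For $j\ge2$ they obtained polynomial degree with a quasi-polynomial-time test, and for very unbalanced rectangular tensors their test runs in polynomial time. Mao \cite{Mao26} then obtained a polynomial-time test for $j\ge2$ at polylogarithmic degree. There are also counter-examples with a non-product null \cite{BHJK25,JV26}.

The conjecture has been proved under stronger symmetries. Hsieh, Kane, Kothari, Li, Mohanty and Tiegel \cite{HKKLMT26} proved it for $G=S_N$. Chen and Li \cite{CL26} proved its Gaussian analog for matrices invariant under orthogonal conjugation.

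Buhai et al.\ asked whether additional conditions give a viable conjecture. The results above make symmetry the first condition to examine. The constructions of \cite{BHJK25,Mao26} read a few rows of a matrix and treat each column as a symbol. Many symmetry groups preserve no rows or columns, and some are $2$- or $3$-transitive on the coordinates. Could one of them make the conjecture true?

\subsection{Our Results}

A permutation group is \emph{primitive} if it is transitive and preserves no nontrivial partition of the coordinates. Primitive groups are the building blocks of all permutation groups, and they include Hopkins's groups for $j<m/2$. We call $A_N$ and $S_N$ the \emph{giants}. Our first result settles Conjecture~\ref{conj} for all primitive groups.

\begin{theorem}[Dichotomy for primitive groups; see Theorem~\ref{thm:primitive}]\label{thm:main1}
There are absolute constants $c,\eps>0$ such that the following holds as $N\to\infty$. For every primitive group $G\le S_N$ that is not a giant, there is a $G$-invariant distribution $P$ with $\Adv_{\le N^c}(P,Q)=0$, and a polynomial-time test that distinguishes $T_\eps P$ from $Q$ with probability $1-o(1)$.

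Consequently, among primitive groups, Conjecture~\ref{conj} holds exactly for the giants.
\end{theorem}

The positive half of the last sentence is \cite[Theorem 1.1]{HKKLMT26}. That theorem says that if $P$ is $S_N$-invariant and has vanishing advantage at degree $C_\eps\log N$, then $T_\eps P$ is $o(1)$-close to $Q$ in total variation. It also covers $A_N$, because for $N\ge3$ every string is fixed by a transposition. So a primitive symmetry either leaves nothing for any test to detect or admits an efficient counter-example.

Our second result makes no assumption on the structure of the group. Throughout, $\log$ has base $2$.

\begin{theorem}[Arbitrary groups; see Theorem~\ref{thm:general}]\label{thm:main2}
For every $\gamma>0$ there is $\eps>0$ such that the following holds as $N\to\infty$. Let $D\ge\log^2N$, and let $G\le S_N$ be any group with
\[
1+\log|G|\le N/2^{(\log D)^{1+\gamma}}.
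\]
Then there is a $G$-invariant distribution $P$ with $\Adv_{\le D}(P,Q)=0$, and a polynomial-time test that distinguishes $T_\eps P$ from $Q$ with probability $1-o(1)$.
\end{theorem}

Taking $D=\log^2N$ refutes Conjecture~\ref{conj} whenever $\log|G|\le N/2^{(\log\log N)^{1.1}}$. For comparison, $\log|S_N|\le N\log N$. If $\log|G|\le N^{1-\Omega(1)}$, we may take $D=2^{(\log N)^{0.99}}$.

For graphs, Theorem~\ref{thm:main1} gives polynomial degree and polynomial time together, and the test needs no advice. The exponent $c$ is much smaller than the one in \cite{BHJK25}.

\paragraph{Gaussian elimination on rare events}
We describe the construction for graphs with $\pm1$ adjacency entries. The test guesses two vertices $u_1,u_2$. It \emph{marks} a vertex if its row is unusually correlated with the row of $u_1$. For a set $e$ of $k$ marked vertices, let $F_e$ be the normalized correlation between the row of $u_2$ and the entrywise product of the rows in $e$. These statistics behave like independent Gaussians.

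We resample only the row of $u_2$. We do it so that whenever $|F_e|$ is very large, its sign is $\prod_{b\in e}z_b$ for a hidden sign vector $z$. The planted equations are too sparse to have short linear dependencies, so low-degree polynomials miss them.

Noise changes every $F_e$ substantially. However, a Gaussian that is extreme \emph{after} noise was large, with the same sign, \emph{before} noise, except with polynomially small probability. The test keeps only the extreme statistics. All of the resulting equations are then correct, and it solves them by Gaussian elimination. It never needs to undo the relabeling, because a relabeling merely renames the unknowns.

\paragraph{From graphs to all groups}
This construction uses very little about graphs. It needs only an invariant array of coordinates with no repetition in any row or column, which we call a \emph{Latin system}. Using the classification of finite simple groups, we find one in every primitive non-giant, after passing to a subgroup of polynomial index.

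A general transitive group preserves a tower of partitions with a primitive group acting at each level. We show that a large non-giant level, a deep tower, and many linked giant levels each give a counter-example. If none of these occurs, the group is enormous.

\paragraph{Earlier ideas that we use}
Planted XOR equations are the classical example on which low-degree polynomials fail without noise \cite{KWB19}. Running Gaussian elimination on the most reliable symbols is the idea behind ordered-statistics decoding \cite{FL95}. We pass from approximate to exact uniformity as in \cite{AGM03}. For deep towers we reuse the Reed--Solomon construction of \cite{BHJK25}. Our question parallels the work of Ben-David et al.\ \cite{BCGKPW20} on which primitive symmetries permit large quantum speedups.

\subsection{Discussion}

\paragraph{Reformulating the conjecture?}
Theorems~\ref{thm:main1} and~\ref{thm:main2} show that changing the permutation symmetry cannot repair the conjecture, unless the group is nearly as large as $S_N$. A viable version for matrix and tensor problems has to restrict the planted distribution in some other way, or use a stronger kind of noise.

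\paragraph{What remains open}
Our noise rates are small constants, and we do not know whether the dichotomy holds at every $\eps<1$. We also do not classify the imprimitive groups above the order bound in Theorem~\ref{thm:main2}. Finally, we do not know whether the degree in that theorem can be made polynomial when $\log|G|\le N^{1-\Omega(1)}$.

\section{Low-Degree Conjecture vs Gaussian Elimination}\label{sec:latin}

In this section we construct the basic counter-example. Let $G\le\Sym(\Omega)$ and $N=|\Omega|$. A \emph{test} is a randomized algorithm whose running time and advice are $N^{O(1)}$. We allow tests to sample uniform reals and uniform subsets exactly. Truncating to polynomially many random bits changes probabilities by at most $2^{-N}$.

\begin{definition}[Counter-example]
A \emph{$(D,\eps)$-counter-example} for $G$ consists of a $D$-wise uniform distribution $P$ on $\{\pm1\}^\Omega$ and a test whose acceptance probability is a $G$-invariant function of its input. The test must accept $Q$ with probability at most $2^{-D}$ and accept $T_\eps P$ with probability $1-o(1)$. Here $o(1)$ tends to zero as $D\to\infty$, uniformly in $G$.
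\end{definition}

Averaging $P$ over $G$ preserves all of these properties, so $P$ may always be taken $G$-invariant. A counter-example for noise rate $\eps$ gives one for each smaller rate, since the test can add noise.

Fix $k=1000$ for the rest of the paper.

\begin{definition}[Latin system]
A \emph{Latin system of width $n$} for $G$ consists of $G$-sets $Z$ (rows) and $V$ (columns), equivariant injections $\iota_1,\iota_2:V\to\Omega$, and an equivariant map $\omega$ from an invariant subset of $Z\times V$ to $\Omega$, such that:
\begin{enumerate}[(1)]
\item The images of $\omega,\iota_1,\iota_2$ are pairwise disjoint. We call them the \emph{table}, the \emph{marker layer} and the \emph{signal layer}.
\item The map $\omega$ is injective in each argument when the other is fixed.
\item For $e\subseteq Z$, let $V_e$ be the set of columns $v$ such that $\omega(b,v)$ is defined for all $b\in e$. Then $|V_e|\ge n$ whenever $1\le|e|\le k$.
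\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:latin}
For every $C\ge1$ there are $c,\eps>0$ such that the following holds. If $G$ has a Latin system of width $n$ with $|Z|,|V|\le n^C$ and $|Z|$ sufficiently large, then $G$ has a $(|Z|^c,\eps)$-counter-example.
\end{theorem}

\begin{remark}[Gaussian null]
Multiplying the coordinates by independent half-normal variables turns our Boolean counter-examples into Gaussian ones under Ornstein--Uhlenbeck noise, as observed in \cite{BHJK25}.
\end{remark}

In the rest of this section $|Z|\to\infty$, which forces $n\to\infty$. Put $\rho=1-\eps$. The operator $T_\eps$ multiplies the coordinates by independent signs of mean $\rho$.

\subsection{Preliminaries on Nearly Orthogonal Vectors}

For $x\in\{\pm1\}^\Omega$, let $x^{(1)},x^{(2)}\in\{\pm1\}^V$ be its marker and signal layers. For $e\subseteq Z$ with $1\le|e|\le k$, define the unit vector $a_e(x)\in\R^V$ by
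\[
a_e(x)_v=|V_e|^{-1/2}\prod_{b\in e}x_{\omega(b,v)}\quad\text{for }v\in V_e,
\]
and by $a_e(x)_v=0$ otherwise. Its entries are at most $n^{-1/2}$ in absolute value. The statistics that we use are
\[
M_b(x)=\ip{a_{\{b\}}(x),x^{(1)}},\qquad F_e(x)=\ip{a_e(x),x^{(2)}}.
\]
The table of $x$ is \emph{regular} if $|\ip{a_e(x),a_f(x)}|\le n^{-1/3}$ for all distinct $e,f$.

\begin{lemma}\label{lem:regular}
A uniform table is regular with probability at least $1-e^{-n^{1/4}}$. If $y$ is a $T_\eps$-noisy copy of $x$, then with probability $1-o(1)$ every $k$-set $e$ satisfies $|\ip{a_e(x),a_e(y)}-\rho^k|\le n^{-1/3}$.
\end{lemma}

\begin{proof}
For $e\ne f$ we have
\[
\sqrt{|V_e||V_f|}\,\ip{a_e(x),a_f(x)}=\sum_{v\in V_e\cap V_f}\ \prod_{b\in e\triangle f}x_{\omega(b,v)}.
\]
Each term has mean zero, because the cells in one column are distinct. The sum involves at most $2k|V_e\cap V_f|$ coordinates. Each of them occurs in at most $2k$ terms, because the cells in one row are distinct. McDiarmid's inequality bounds the failure probability for this pair by $2\exp(-n^{1/3}/(16k^3))$, and there are $n^{O(1)}$ pairs. The second statement follows by applying the same argument to the noise signs.
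\end{proof}

\begin{lemma}[Many large projections]\label{lem:many}
Fix $\beta\in(0,1)$, and let $J\to\infty$ with $J\le n^{O(1)}$. Let $a_1,\dots,a_J\in\R^V$ be unit vectors with $\|a_i\|_\infty\le n^{-1/2}$ and $|\ip{a_i,a_j}|\le n^{-1/3}$ for $i\ne j$. If $y\in\{\pm1\}^V$ is uniform, then with probability $1-o(1)$ at least $J^{1-\beta-o(1)}$ indices satisfy $\ip{a_i,y}\ge\sqrt{2\beta\ln J}+1$.
\end{lemma}

\begin{proof}
Put $t=\sqrt{2\beta\ln J}+1$ and $\theta=t+\sqrt t$. Let $W_i=\prod_v(1+\theta a_{iv}y_v)>0$, and let $I_i$ be the indicator of $|\ip{a_i,y}-\theta|\le\sqrt t$. Under the product measure with density $W_i$, the variable $\ip{a_i,y}$ has mean $\theta$ and variance at most $1$. Hence $\E W_iI_i\ge1-1/t$.

When $I_i=1$, the inequality $\ln(1+u)\le u-u^2/2+u^3/3$ gives
\[
\ln W_i\le\theta^2/2+\theta\sqrt t+\theta^3n^{-1/2}=(\beta+o(1))\ln J.
\]
For $i\ne j$ we have $\E W_iW_j=\prod_v(1+\theta^2a_{iv}a_{jv})\le e^{\theta^2n^{-1/3}}=1+o(1)$.

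So $X=\sum_iW_iI_i$ satisfies $\E X=(1-o(1))J$ and $\E X^2\le(1+o(1))J^2+J^{1+\beta+o(1)}$. By Chebyshev's inequality, $X\ge J/2$ with probability $1-o(1)$. Each summand is at most $J^{\beta+o(1)}$, which proves the lemma.
\end{proof}

\begin{fact}[Talagrand's inequality, see Theorem 4.1.1 in \cite{Tal95}]\label{fact:tal}
If $y\in\{\pm1\}^V$ is uniform and $\cE\subseteq\R^V$ is convex, then $\Pr[y\in\cE]\cdot\Pr[\dist(y,\cE)\ge t]\le e^{-t^2/16}$ for all $t\ge0$. Here $\dist$ is Euclidean distance.
\end{fact}

\subsection{Low-Degree Indistinguishability}

Let $L=|Z|$ and set
\[
K=L^{1/(100kC)},\qquad K_1=\lceil K^{0.999}\rceil,\qquad D'=2\lfloor K^{0.004}/2\rfloor,\qquad D=\lfloor D'/(10C)\rfloor.
\]
Note that $D'\le K^k\le n^{0.01}$. The planted distribution uses the thresholds $t_0,\tau_0$ below, and the test uses the larger thresholds $t_1,\tau_1$:
\begin{align*}
t_0&=\sqrt{2\ln(L/K^{0.9998})},&\tau_0&=0.71\sqrt{2k\ln K},\\
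t_1&=\sqrt{2\ln(L/K^{0.9995})},&\tau_1&=0.998\sqrt{2k\ln K}.
\end{align*}
We write $z_e=\prod_{b\in e}z_b$ and $\chi_S(s)=\prod_{v\in S}s_v$. An \emph{even cover} is a nonempty family of $k$-sets that covers every element an even number of times.

\begin{definition}[Planted distribution $P$]\label{def:planted}
Sample $x\in\{\pm1\}^\Omega$ as follows.
\begin{enumerate}[(1)]
\item Sample all coordinates outside the signal layer uniformly, and put $Z_0=\{b:M_b(x)\ge t_0\}$. If the table is not regular or $|Z_0|\notin[k,K]$, sample the signal layer uniformly and stop.
\item Let $A$ be the matrix with rows $a_e(x)$ for $e\in\binom{Z_0}{k}$. Let $B=(AA^\top)^{-1/2}A$.
\item Sample independent standard Gaussians $w_e$ for $e\in\binom{Z_0}{k}$, and a uniform $z\in\{\pm1\}^{Z_0}$. Let $\cH=\{e:|w_e|>\tau_0\}$. If $\cH$ contains no even cover of size at most $D'$, replace $w_e$ by $|w_e|z_e$ for every $e\in\cH$.
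\item Sample a standard Gaussian $h\in\R^V$. Let $g=B^\top w+(I-B^\top B)h$ and $s=\sgn(g)$.
\item Let $\nu$ be the law of $s$ given step (1), and let $\hat\nu(S)=\E_\nu\chi_S$. When $\hat\nu(S)\ne0$, let $U_S$ be uniform on $\{\chi_S=-\sgn\hat\nu(S)\}$. Sample the signal layer from the probability measure proportional to
\[
\nu+\sum_{1\le|S|\le D}|\hat\nu(S)|\,U_S.
\]
\end{enumerate}
\end{definition}

The matrix $A$ has at most $n^{0.01}$ rows, so regularity gives $\|AA^\top-I\|\le n^{-0.3}$. It follows that
\begin{equation}\label{eq:B}
BB^\top=I,\qquad\|B-A\|=o(1),\qquad\text{each column of $B$ has squared norm at most }2n^{-0.99}.
\end{equation}

Condition on step (1), and assume that it did not stop. Write $\E$ for expectation over steps (3) and (4). Write $\E_0$ for the same experiment in which the $w_e$ are never replaced. Under $\E_0$, the vector $g$ is standard Gaussian and $w=Bg$.

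\begin{lemma}\label{lem:moments}
The replacement in step (3) happens with probability $1-o(1)$. Moreover, for every $k$-set $e\subseteq Z_0$, every $S\subseteq V$ with $|S|\le D'$, and every integer $0\le i\le D'/2$,
\[
\bigl|\E[w_e^i\chi_S(s)]-\E_0[w_e^i\chi_S(s)]\bigr|\le n^{-D'/5}.
\]
\end{lemma}

\begin{proof}
Each $k$-set lies in $\cH$ independently, with probability at most $2K^{-0.5041k}$. The $kj$ incidences of an even cover of size $j$ can be paired up. So there are at most $(kjK)^{kj/2}$ such covers. The expected number of even covers of size at most $D'$ in $\cH$ is therefore at most $\sum_{j\ge1}(2k^{k/2}K^{-0.0021k})^j=o(1)$.

Given the magnitudes of the coordinates of $w$, their signs are $D'$-wise uniform, whether or not the replacement happens. Thus any $D'$ coordinates of $w$ are independent standard Gaussians. Also, $\|w\|$ has the same law in both experiments.

Let $B_S$ consist of the columns of $B$ indexed by $S$. By \eqref{eq:B}, $\|B_S\|_F^2\le2n^{-0.98}$. We have $g_S=B_S^\top w+\xi$, where $\xi$ is an independent centered Gaussian with covariance $\Sigma=I-B_S^\top B_S\succeq I/2$. Put
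\[
f(u)=\E_\xi\prod_{v\in S}\sgn(u_v+\xi_v).
\]
Differentiating the Gaussian density $j$ times in direction $u$ multiplies it by $\|\Sigma^{-1/2}u\|^j$ times a Hermite polynomial of second moment $j!$. Hence the $j$th derivative of $f$ in direction $u$ is everywhere at most $\sqrt{j!}\,\|\Sigma^{-1/2}u\|^j$ in absolute value.

Take $j=D'/2$, and let $p$ be the Taylor polynomial of $f$ at $0$ of degree $j-1$. Then
\[
|f(B_S^\top w)-p(B_S^\top w)|\le(2n^{-0.49}\|w\|)^j.
\]
The polynomial $w_e^i\,p(B_S^\top w)$ has degree less than $D'$, so it has the same mean in both experiments. The moments of a chi-squared variable give $\E\|w\|^{i+j}\le(n^{0.01}+D')^{(i+j)/2}\le(2n^{0.01})^j$. The difference in the lemma is therefore at most $2(4n^{-0.48})^j\le n^{-D'/5}$.
\end{proof}

\begin{lemma}\label{lem:uniform}
The distribution $P$ is $D$-wise uniform. The measure in step (5) is $o(1)$-close to $\nu$ in total variation.
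\end{lemma}

\begin{proof}
The only nonzero Fourier coefficient of $U_S$ at a nonempty set is the one at $S$. So step (5) cancels every coefficient with $1\le|S|\le D$. The signal layer is thus $D$-wise uniform given all other coordinates, and those coordinates are uniform.

For nonempty $S$ we have $\E_0\chi_S(s)=0$. By Lemma~\ref{lem:moments}, the mass added in step (5) is at most $|V|^Dn^{-D'/5}\le n^{-D'/10}$.
\end{proof}

\subsection{Efficient Distinguishing Algorithm}

\begin{lemma}\label{lem:test}
If $\eps=\eps(C)>0$ is small enough, there is a $G$-invariant test that accepts $Q$ with probability at most $2^{-D}$ and accepts $T_\eps P$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
On input $y$, the test proceeds as follows.
\begin{enumerate}
\item Mark every row $b$ with $M_b(y)\ge t_1$. Reject if fewer than $K_1$ rows are marked. Otherwise choose a uniformly random set $Z_1$ of $K_1$ marked rows.
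\item For each $e\in\binom{Z_1}{k}$ with $|F_e(y)|>\tau_1$, write down the equation $z_e=\sgn F_e(y)$.
\item Accept if these equations have a solution $z\in\{\pm1\}^{Z_1}$.
\end{enumerate}
The last step is Gaussian elimination over $\F_2$. The test is $G$-invariant because the Latin system is equivariant.

\paragraph{Null case}
Condition on a regular table, on the marker layer and on $Z_1$. The signal layer remains uniform. An assignment $z$ solves the system exactly when $y^{(2)}$ lies in the convex set
\[
\cE_z=\Bigl\{u\in\R^V:\ip{-z_ea_e(y),u}\le\tau_1\text{ for all }e\in\tbinom{Z_1}{k}\Bigr\}.
\]
Apply Lemma~\ref{lem:many} with $\beta=0.998$ to the $J=\binom{K_1}{k}=K^{0.999k-o(1)}$ vectors $-z_ea_e(y)$. We have $\sqrt{2\beta\ln J}\ge\tau_1$ and $J^{1-\beta-o(1)}\ge K^{1.9}$. So with probability at least $1/2$, the point $y^{(2)}$ violates at least $K^{1.9}$ of the inequalities by at least $1$ each.

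The Gram matrix of these vectors has norm at most $2$. In that event, therefore, $\dist(y^{(2)},\cE_z)^2\ge K^{1.9}/2$. Fact~\ref{fact:tal} gives $\Pr[y^{(2)}\in\cE_z]\le2e^{-K^{1.9}/32}$. By a union bound over $z$ and Lemma~\ref{lem:regular}, the test accepts with probability at most
\[
e^{-n^{1/4}}+2^{K_1+1}e^{-K^{1.9}/32}\le2^{-D}.
\]

\paragraph{Planted case: the marked rows}
Let $x\sim P$ and let $y$ be its noisy copy. Outside the signal layer, both strings are uniform. By Lemma~\ref{lem:regular}, with probability $1-o(1)$ both tables are regular and $\ip{a_e(x),a_e(y)}=\rho^k+o(1)$ for every $k$-set $e$.

Each $M_b(x)$ is a normalized sum of independent uniform signs. So $\E|Z_0|\le Le^{-t_0^2/2}=K^{0.9998}$, and $|Z_0|\le K$ with probability $1-o(1)$. Given a regular table of $y$, Lemma~\ref{lem:many} shows that the test marks at least $K^{0.9995-o(1)}\ge K_1$ rows with probability $1-o(1)$.

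The difference $M_b(y)-M_b(x)$ is a sum of independent centered terms. Each is at most $2n^{-1/2}$ in absolute value, and the total variance is at most $4\eps$. Also, $(t_1-t_0)^2=c'\ln L$ for some $c'=c'(C)>0$. If $\eps\le c'/20$, Bernstein's inequality gives
\[
\Pr[M_b(y)-M_b(x)\ge t_1-t_0]\le L^{-2}.
\]
Hence, with probability $1-o(1)$, every marked row lies in $Z_0$.

\paragraph{Planted case: the equations}
Condition on $x$ and $y$ outside the signal layer, and assume all the events above. Then step (1) of Definition~\ref{def:planted} did not stop. By Lemma~\ref{lem:uniform}, we may take $x^{(2)}=s$ at a cost of $o(1)$. For a $k$-set $e\subseteq Z_0$, put
\[
R_e=F_e(y)-w_e/5,\qquad\lambda=\tau_1-\tau_0/5=0.856\sqrt{2k\ln K}.
\]
Suppose that the replacement in step (3) happened, and that the planted $z$ violates the equation for $e$. Then $|F_e(y)|>\tau_1$. In addition, either $|w_e|\le\tau_0$, or $w_e$ and $F_e(y)$ have opposite signs. In both cases $|R_e|\ge\lambda$. So it suffices to prove $\Pr[|R_e|\ge\lambda]=o(K^{-k})$.

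We first bound the moments of $R_e$ under $\E_0$, where expectations now include the noise. Write $a=a_e(y)$, let $B_e$ be row $e$ of $B$, and let $\eta_v$ be the noise signs on the signal layer. Under $\E_0$,
\[
R_e=\sum_vX_v,\qquad X_v=a_v\eta_v\sgn(g_v)-B_{ev}g_v/5,
\]
and the $X_v$ are independent and symmetric. Since $\sqrt{2/\pi}>0.797$, we can take $\eps$ small enough that $\rho^{k+1}\sqrt{2/\pi}\ge0.79$. By \eqref{eq:B}, $\ip{a,B_e}=\rho^k+o(1)$. Therefore
\[
\sum_v\E_0X_v^2=1+\frac1{25}-\frac25\,\rho\sqrt{2/\pi}\,\ip{a,B_e}\le0.725=:\sigma^2.
\]
All entries of $a$ and $B_e$ are at most $n^{-0.49}$ in absolute value. For $|\theta|\le\log n$ this gives
\[
\E_0e^{\theta X_v}\le1+\theta^2\,\E_0X_v^2/2+O\bigl(\theta^4(a_v^4+B_{ev}^4)\bigr),
\]
and hence $\E_0e^{\theta R_e}\le(1+o(1))e^{\theta^2\sigma^2/2}$.

Let $\ell=\lfloor\lambda^2/(2\sigma^2)\rfloor$ and $\theta=\sqrt{2\ell}/\sigma$. Since $0.856^2/0.725>1.01$, we have $\ell\ge1.01k\ln K-1$. The inequality $u^{2\ell}\le(2\ell/\theta)^{2\ell}e^{\theta|u|-2\ell}$ yields
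\[
\E_0R_e^{2\ell}\le3(2\ell\sigma^2)^\ell e^{-\ell}\le3\lambda^{2\ell}e^{-\ell}.
\]

Finally we pass from $\E_0$ to $\E$. Averaged over $\eta$, the power $R_e^{2\ell}$ is a linear combination of terms $w_e^i\chi_S(s)$ with $i,|S|\le2\ell$. The absolute values of its coefficients sum to at most $(\|a\|_1+1)^{2\ell}\le(4n^C)^\ell$. Since $\ell=o(D')$, Lemma~\ref{lem:moments} gives $\E R_e^{2\ell}\le\E_0R_e^{2\ell}+1$. Markov's inequality now gives $\Pr[|R_e|\ge\lambda]\le4e^{-\ell}=O(K^{-1.01k})$, as required.
\end{proof}

Since $D=|Z|^{\Omega(1)}$, Lemmas~\ref{lem:uniform} and~\ref{lem:test} prove Theorem~\ref{thm:latin}.

\section{Low-Degree Conjecture vs Primitive Groups}\label{sec:primitive}

In this section we prove Theorem~\ref{thm:main1}, in the following form.

\begin{theorem}\label{thm:primitive}
There are absolute constants $c,\eps>0$ such that every primitive non-giant of sufficiently large degree $N$ has an $(N^c,\eps)$-counter-example.
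\end{theorem}

\subsection{Preliminaries on Primitive Groups}

The following fact depends on the classification of finite simple groups. It combines the O'Nan--Scott theorem \cite{LPS88} with the theorem of Liebeck and Shalev \cite[Theorem 1.3]{LS99} that almost simple groups in non-standard actions have bounded base size. Classical groups of dimension below $20$ fall under (a), by the minimal degrees listed in \cite[Table 5.2.A]{KL90}.

\begin{fact}\label{fact:class}
A primitive non-giant $G$ of sufficiently large degree $N$ satisfies one of the following.
\begin{enumerate}[(a)]
\item $|G|\le N^{O(1)}$, with an absolute exponent.
\item $G\le\mathrm{AGL}_d(p)$, acting on $\F_p^d$.
\item $G\le S_m\wr S_r$, acting on $[m]^r$ with $r\ge2$.
\item $G\le T^r.(\Out T\times S_r)$, acting on the cosets of the diagonal in $T^r$. Here $T$ is nonabelian simple and $r\ge2$.
\item $G\le S_m$, acting on the $j$-subsets of $[m]$ with $2\le j\le m/2$, or on the partitions of $[m]$ into $a\ge2$ parts of size $b\ge2$.
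\item $G$ is almost simple, and its socle is a classical group with natural module $W=\F_q^d$, where $d\ge20$. It acts on an orbit of subspaces, on an orbit of pairs of subspaces of complementary dimensions (linear case), or on an orbit of quadratic forms that polarize to the form on $W$ (symplectic case with $q$ even).
\end{enumerate}
\end{fact}

\begin{lemma}[Transfer]\label{lem:transfer}
Let $H\le G\le\Sym(\Omega)$.
\begin{enumerate}[(1)]
\item A counter-example for $G$ is one for $H$.
\item A counter-example for the action of $G$ on an invariant subset gives one for $G$.
\item If $H$ has a $(D,\eps)$-counter-example and $|G:H|\le\min(N^{O(1)},2^{D/2})$, then $G$ has a $(D/2,\eps)$-counter-example.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is immediate. For (2), fill the remaining coordinates uniformly. For (3), run the test independently on $g^{-1}y$ for one representative $g$ of each coset $gH$, and accept if some run accepts. The new test is $G$-invariant. Its acceptance probability on the planted distribution does not decrease, and on $Q$ it is at most $|G:H|\,2^{-D}$.
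\end{proof}

\subsection{Two Sources of Latin Systems}

\begin{lemma}\label{lem:models}
There are absolute constants $c,\eps>0$ such that the following hold for sufficiently large sizes.
\begin{enumerate}[(1)]
\item \textbf{Grids:} for $a\le b$, the group $S_a\times S_b$ on $[a]\times[b]$ has an $(a^c,\eps)$-counter-example.
\item \textbf{Trivial groups:} the trivial group on $a$ points has an $(a^c,\eps)$-counter-example.
\item \textbf{$p$-groups:} for a finite $p$-group $A$, the group $\Aut A$ on $A$ has an $(|A|^c,\eps)$-counter-example.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Theorem~\ref{thm:latin} with $C=1$, together with Lemma~\ref{lem:transfer}.

For (1), stabilize two rows, at index at most $a^2$. Use them as the marker and signal layers, and use the other rows as the table. For (2), arrange some of the points in a square grid.

For (3), suppose first that $A$ has a generating set of size at most $4$. Then $|\Aut A|\le|A|^4$, and (2) applies. Otherwise the Frattini quotient of $A$ is $\F_p^d$ with $d\ge5$. Let $A_0$ be the kernel of a surjection $A\to\F_p^2$. Then $|A_0|\ge|A|^{3/5}$, and there are at most $p^{2d}\le|A|^2$ such kernels. Pick $u_1,u_2,u_3$ in distinct cosets of $A_0$. The subgroup that preserves $A_0$ and fixes each $u_i$ has index at most $|A|^5$. It has the Latin system
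\[
Z=V=A_0,\qquad\iota_1(v)=u_1v,\qquad\iota_2(v)=u_2v,\qquad\omega(b,v)=u_3bv.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:primitive}}

By Lemma~\ref{lem:transfer}, we may enlarge $G$, pass to a subgroup of index $N^{O(1)}$, and restrict to an invariant subset. In each case of Fact~\ref{fact:class}, we reach either a group from Lemma~\ref{lem:models} or a Latin system, with all sizes $N^{\Omega(1)}$. All implied constants are absolute.

\paragraph{Small, affine, product and diagonal groups}
In case (a), pass to the trivial subgroup. In case (b), the stabilizer of the origin acts on the $p$-group $\F_p^d$ by automorphisms.

In case (c), stabilize a set of $\lfloor r/2\rfloor$ positions, at index at most $2^r\le N$. This subgroup preserves a grid with both sides at least $N^{1/3}$.

In case (d) with $r=2$, we have $|G|\le2N^3$, because $T$ is $2$-generated. For $r\ge3$, stabilize the first position, at index $r$, and represent each coset as $(1,t_2,\dots,t_r)$. An element $(a_1,\dots,a_r)\in T^r$ acts by $t_i\mapsto a_1^{-1}t_ia_i$, and automorphisms of $T$ also act position by position. So this subgroup lies in $\Sym(T)\wr S_{r-1}$, which is case (c).

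\paragraph{Subsets}
Here $N=\binom mj$. Let $i=\lfloor j/2\rfloor\ge j/3$.

Suppose first that $m\ge10kj$. Stabilize two disjoint $i$-sets $A_1,A_2$, at index at most $N^2$, and let $X$ be the complement of their union. Take
\[
Z=\binom Xi,\qquad V=\binom X{j-i},\qquad\iota_t(v)=v\cup A_t,\qquad\omega(b,v)=b\cup v\ \text{ if }b\cap v=\emptyset.
\]
Any $k$ rows leave at least $m/2$ points of $X$ uncovered. So this is a Latin system of width at least $(m/2j)^{j/2}$, and $|Z|\ge(m/2j)^{j/3}$. Since $N\le(em/j)^j\le(m/2j)^{2j}$, the width is at least $N^{1/4}$ and $|Z|\ge N^{1/6}$. Also $|Z|,|V|\le N$, so Theorem~\ref{thm:latin} applies with $C=4$.

If $m<10kj$, stabilize a set of size $2i$, at index at most $N$. The $j$-sets that meet it in exactly $i$ points form a grid. Both sides are at least $2^i\ge2^{m/(30k)}\ge N^{1/(30k)}$.

\paragraph{Partitions}
Here $m=ab$ and $N\le a^m$. If $b=2$, then $m!\le N^3$, and case (a) applies.

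For $b\ge3$, put $s=\lfloor(b-1)/2\rfloor\ge b/4$. Fix $a$ points individually, and stabilize a set $X$ of $as$ other points. Let $Y$ be the remaining points. The index is at most $m^a2^m\le a^{2m}$. Consider the partitions in which every part has one fixed point and $s$ points of $X$. They form a grid, whose sides are the ordered equipartitions of $X$ and of $Y$ into $a$ parts. Both sides are at least $(a!)^s\ge a^{m/8}\ge N^{1/8}$. In particular $N\ge a^{m/8}$, so the index is at most $N^{16}$.

\paragraph{Classical groups}
Let $p$ be the characteristic. We have $|G|\le q^{2d^2}$. Since $d\ge20$, after passing to index at most $2$ we may assume that $G\le\mathrm{P\Gamma L}(W)$. We first prove the following claim.

\begin{quote}
For each subspace $U\le W$ of dimension $1\le t\le d/4$, the socle has a $p$-subgroup $R$ with $|R|\ge q^{t(d-2t)}$ and $|G:N_G(R)|\le q^{dt}$, in which only the identity preserves $U$.
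\end{quote}

In the linear case, choose a complement $U'$ of $U$. Let $R$ consist of the maps that are trivial on $U'$ and on $W/U'$. It has order $q^{t(d-t)}$, it acts regularly on the complements of $U'$, and it is normalized by the stabilizer of $U'$.

If $W$ carries a form, its Witt index is at least $t$. Take $t$ orthogonal hyperbolic pairs $(e_i,f_i)$. The vectors $f_i+\sum_lc_{il}e_l$ span a complement of $\ip{e_1,\dots,e_t}^\perp$, and the $c_{il}$ can be chosen to make this span isometric to $U$. By Witt's extension theorem, there is therefore a totally singular $t$-space $E$ with $W=U\oplus E^\perp$.

Let $R$ be the unipotent radical of the stabilizer of $E$. It acts trivially on $E$, on $E^\perp/E$ and on $W/E^\perp$. It has order at least $q^{t(d-2t)}$ and is normalized by the stabilizer of $E$. If $r\in R$ preserves $U$, then it fixes $U\cong W/E^\perp$ pointwise. For $v\in E^\perp$, the vector $rv-v\in E$ is then orthogonal to $U$, so it is zero. Thus $r=1$, which proves the claim.

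Now suppose that a point $\alpha\in\Omega$ is a subspace $U$, or a pair containing $U$. After passing to an orthogonal complement or to the dual module, we may assume that $j=\dim U\le d/2$. Then $N\le q^{2dj}$.

If $j\le d/4$, apply the claim to $U$. The group $R$ acts regularly on the orbit $R\alpha$, so $N^{1/4}\le q^{dj/2}\le|R|\le N$. The subgroup $N_G(R)\cap G_\alpha$ has index at most $N^3$. It acts on $R\alpha\cong R$ by automorphisms, so Lemma~\ref{lem:models}(3) applies.

If $j>d/4$, apply the claim to a subspace of $U$ of dimension $t=\lfloor d/4\rfloor$. That subspace has at least $q^{t(d-2t)}$ images, and each image of $U$ contains at most $4q^{t(j-t)}$ of them. Hence $N\ge q^{td/4}/8$ and $|G|\le N^{O(1)}$.

Finally, let $\alpha$ be a quadratic form, so that $N\le q^d$. Choose $e\in W$ with $\alpha(e)\ne0$. Let $R$ be the unipotent radical of the stabilizer of $\ip e$, which has order $q^{d-1}$. An element of $R$ acts on $e^\perp$ by $v\mapsto v+\lambda(v)e$, and this changes $\alpha(v)$ by $\lambda(v)^2\alpha(e)$. So $R_\alpha$ acts trivially on $e^\perp$, and it lies in the central subgroup of $q$ transvections. Thus $R\alpha\cong R/R_\alpha$ is a $p$-group of order at least $q^{d-2}\ge N^{1/2}$. The subgroup $N_G(R)\cap G_\alpha$ has index at most $q^dN\le N^3$ and acts on it by automorphisms. Lemma~\ref{lem:models}(3) applies again. \qed

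\section{Low-Degree Conjecture vs Arbitrary Groups}\label{sec:general}

In this section we prove Theorem~\ref{thm:main2}, in the following form.

\begin{theorem}\label{thm:general}
For every $\gamma>0$ there is $\eps>0$ such that the following holds for large $N$. If $G\le S_N$, $D\ge\log^2N$ and $1+\log|G|\le N/2^{(\log D)^{1+\gamma}}$, then $G$ has a $(D,\eps)$-counter-example.
\end{theorem}

\subsection{Noise-Stable Invariant Bits}

By a \emph{tree} we mean a rooted tree in which all leaves have height $0$ and all nodes of the same height have the same number of children. Its \emph{branching} is the smallest of these numbers.

\begin{lemma}\label{lem:bits}
For all integers $j\ge0$ and all $\eta>0$, there are $n_1$ and $\eps>0$ with the following property. For every tree of height $h\ge1$ and branching at least $n_1$, there is an efficient randomized map $\Lambda$ from signs on the leaves to $\binom{h-1}{j}$ signs such that:
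\begin{enumerate}[(1)]
\item The law of $\Lambda(x)$ is unchanged when a tree automorphism is applied to $x$.
\item If $x$ is uniform, then $\Lambda(x)$ is uniform.
\item Let $x$ be uniform, and let $y$ be a copy with noise rate at most $\eps$. Then independent evaluations $\Lambda(x)$ and $\Lambda(y)$ differ in any given coordinate with probability at most $\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a stability estimate. Take $m$ independent pairs of uniform signs, in which each pair disagrees with probability at most $p$. Let $S$ and $S'$ be the two sums. By Chebyshev's inequality, $\Pr[|S-S'|>p^{1/3}\sqrt m]\le4p^{1/3}$. The sum $S$ falls in a given interval of length $l$ with probability $O((l+1)/\sqrt m)$. Now compare $S$, or $|S|$, with a fixed threshold after adding an independent uniform element of $[-1,1]$. Replacing $S$ by $S'$ and redrawing this perturbation changes the outcome with probability
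\begin{equation}\label{eq:stable}
O(p^{1/3}+m^{-1/2}).
\end{equation}

Let $\zeta_u,\zeta'_u$ be independent and uniform on $[-1,1]$. For each node $u$, let $s_u$ be the sign of $\zeta_u$ plus the sum of the leaves below $u$. For a leaf, $s_u=x_u$. When $j=0$, output $s_u$ at the root and apply \eqref{eq:stable}.

For $j\ge1$ we use induction. For each node $v$ of height between $1$ and $h-1$, let
\[
r_v=\sgn\Bigl(\Bigl|\sum_{u\text{ child of }v}s_u\Bigr|+\zeta'_v-\mu_v\Bigr),
\]
where $\mu_v$ depends only on the height of $v$ and makes $r_v$ unbiased.

We claim that all the $r_v$ are independent. Let $u$ have height $i-1$, and negate all leaves and all variables $\zeta$ in its subtree. This preserves the measure and negates $s_u$. It fixes every other $s_{u'}$ at height $i-1$, and every $r_v$ at height less than $i$. So, given those $r_v$, the signs $s_u$ at height $i-1$ are independent and uniform. The same is then true of the $r_v$ at height $i$, which proves the claim.

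For each $1\le i\le h-1$, regard the $r_v$ at height $i$ as the leaves of a tree of height $h-i$, and apply the map for $j-1$. This produces $\sum_i\binom{h-i-1}{j-1}=\binom{h-1}{j}$ independent uniform signs.

At a fixed height, the pairs $(r_v(x),r_v(y))$ are independent and identically distributed, with uniform marginals. By two applications of \eqref{eq:stable}, their disagreement probability tends to zero as $\eps\to0$ and $n_1\to\infty$. So property (3) follows from the induction hypothesis.
\end{proof}

We use such maps to \emph{lift} distributions. Suppose that disjoint sets of coordinates have randomized labeling maps that send uniform inputs to uniform labels. Draw labels that are $D$-wise independent and uniform. Then fill each set independently from the uniform distribution conditioned on its label, and fill all other coordinates uniformly. The result is $D$-wise uniform, because $D$ coordinates meet at most $D$ of the sets.

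\begin{lemma}[Blocks]\label{lem:blocks}
For every $\eps'\in(0,1)$ there is $\eps>0$ with the following property. Let $G$ permute a family of disjoint nonempty subsets of $\Omega$. If the group induced on this family has a $(D,\eps')$-counter-example, then $G$ has a $(D,\eps)$-counter-example.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:bits} with $j=0$, $h=1$ and $\eta=\eps'/2$ to give a one-bit label to each set of size at least $n_1$. Label each smaller set by the product of its coordinates. Lift the given planted distribution.

The new test recomputes the labels. For small $\eps$, they are flipped independently, each with a known probability of at most $\eps'/2$. This probability does not depend on the value of the label, since both marginals are uniform. The test adds flips to bring each probability to exactly $\eps'/2$, and then runs the given test.
\end{proof}

\subsection{Deep Towers}

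\begin{lemma}\label{lem:tower}
For every $j\ge1$ there are $n_1$ and $\eps>0$ with the following property. Let $\Omega$ be the set of leaves of $n$ disjoint copies of a tree of height $h$ and branching at least $n_1$, where $\binom{h-1}{j}\ge2\log n+8$. If $n$ is large, the automorphism group of this forest has a $(\lfloor\sqrt n\rfloor,\eps)$-counter-example.
\end{lemma}

\begin{proof}
Let $q=2^{\lceil\log n\rceil+3}$ and $D=\lfloor\sqrt n\rfloor$. Apply Lemma~\ref{lem:bits} with $\eta=0.0005$, and read the first $2\log q$ output bits of each tree as a label $(\alpha_i,\beta_i)\in\F_q^2$.

We plant the labels as in \cite{BHJK25}. Choose the $\alpha_i$ independently and uniformly, and choose a uniform polynomial $f$ of degree less than $D$. Put $\beta_i=f(\alpha_i)$ if $\alpha_i$ occurs only once, and choose $\beta_i$ uniformly otherwise. Any $D$ labels are independent and uniform. Let $P$ be the lift of this distribution.

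The test recomputes the labels. It forms the union $Y$ of the Hamming balls of relative radius $0.005$ around them, each of which has at most $q^{0.1}$ points. It accepts if the graph of some polynomial of degree less than $D$ contains at least $n/2$ points of $Y$. The Guruswami--Sudan algorithm \cite{GS99} finds in polynomial time every such polynomial that passes through more than $\sqrt{D|Y|}$ points of $Y$. Since $\sqrt{D|Y|}=o(n)$, the test is efficient. It is also invariant.

\paragraph{Null case}
Each ball meets a fixed graph independently, with probability at most $q^{-0.9}$. The graph can contain $n/2$ points of $Y$ only if it meets at least $s=\lceil n/(2q^{0.1})\rceil$ balls. This has probability at most $\binom nsq^{-0.9s}\le2^{-n^{0.8}}$. A union bound over the $q^D$ polynomials leaves at most $2^{-D}$.

\paragraph{Planted case}
Each $\alpha_i$ is repeated with probability at most $1/8$. By McDiarmid's inequality, with probability $1-o(1)$ at least $3n/4$ labels are distinct points on the graph of $f$. By Markov's inequality, each planted label lies in its ball with probability at least $0.9$. These events are pairwise independent, so at least $0.8n$ of them occur with probability $1-o(1)$. The graph of $f$ then contains at least $0.55n$ points of $Y$.
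\end{proof}

\subsection{Finishing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Fix an integer $j>1/\gamma$, and let $n_1$ be given by Lemma~\ref{lem:tower}. Put $n_0=\lceil D^{C_0}\rceil$ for a large constant $C_0$. Let $h$ be the least integer with $\binom{h-1}{j}\ge4\log n_0+8$, and set
\[
h_0=h\lceil\log n_1\rceil,\qquad S=n_0^{h_0+2}.
\]
Since $h=O((\log D)^{1/j})$, the hypothesis of the theorem gives, for large $N$,
\begin{equation}\label{eq:order}
1+\log|G|\le N/(n_0^2S).
\end{equation}

By a \emph{section} we mean the group induced by a subgroup of index $N^{O(1)}$ on an invariant family of disjoint nonempty sets. By Lemmas~\ref{lem:transfer} and~\ref{lem:blocks}, it suffices to find a section with a counter-example of degree $2D$. For large $C_0$, Theorem~\ref{thm:primitive} and Lemmas~\ref{lem:models} and~\ref{lem:tower} supply one for each of the following:
\begin{enumerate}[(i)]
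\item a trivial group on at least $n_0$ points;
\item a primitive non-giant of degree at least $n_0-1$;
\item a subgroup of $S_a\times S_b$ on a grid with $a,b\ge n_0$;
\item a group preserving a forest of $n\in[n_0,n_0^2]$ isomorphic trees of height $h$ and branching at least $n_1$.
\end{enumerate}
Assume that none of these occurs as a section. We will contradict \eqref{eq:order}.

\paragraph{A tower of partitions}
By (i), $G$ has fewer than $n_0$ orbits. So some orbit $\Delta$ has size at least $N/n_0>S$. Let $\cN_0$ be its partition into singletons. Given $\cN_l\ne\{\Delta\}$, let $G_l$ be the group induced on $\cN_l$, and choose a minimal normal subgroup $M_l$ of $G_l$. Obtain $\cN_{l+1}$ by merging the blocks in each orbit of $M_l$.

Refine this sequence to a maximal chain $\cB_0,\cB_1,\dots$ of invariant partitions, from finest to coarsest. The stabilizer of a block of $\cB_i$ acts primitively on the blocks of $\cB_{i-1}$ inside it. We call this action \emph{level $i$}, and call it \emph{large} if its degree is at least $n_0$.

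Suppose that the block size exceeds $S$ before any large level occurs. The blocks of $\cB_{h_0}$ have size at most $n_0^{h_0}$, so some higher block contains between $n_0$ and $n_0^2$ of them. Stabilize that block, and merge the lowest $h_0$ levels in groups of $\lceil\log n_1\rceil$. This gives a section of type (iv).

Hence there is a large level $i$ for which the blocks of $\cB_{i-1}$ have size at most $S$. By (ii), it is a giant. Say that this level lies between $\cN_l$ and $\cN_{l+1}$. From now on we work with $G_l$ and $M=M_l$, and we call the blocks of $\cN_l$ points. Their number is $N'\ge N/(n_0S)$.

The stabilizer in $M$ of a block of $\cB_i$ is transitive on the points in that block, and it is normal in the full stabilizer. So it induces a nontrivial normal subgroup of the giant. An alternating group of degree at least $n_0$ is therefore a quotient of a subgroup of $M$. As $M$ is minimal normal, it follows that $M=T_1\times\dots\times T_r$ for conjugate nonabelian simple groups, each of order at least $n_0!/2$. In particular, no factor acts nontrivially on fewer than $n_0$ points. Let $T=T_1$. Its normalizer $H$ in $G_l$ has index $r\le N^2$.

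\paragraph{The factors are alternating groups acting naturally}
Let $O$ be a nontrivial orbit of $T$. Choose a coarsest $H_O$-invariant partition of $O$ with more than one block. The induced action is primitive of degree $m\ge n_0$, so by (ii) it is a giant. Since $T$ is simple, normal and transitive, $T\cong A_m$.

Suppose that the blocks are not singletons. Refine the partition by one step of a maximal chain, and consider the primitive action inside a block $a$. The stabilizer $T_a\cong A_{m-1}$ induces a transitive normal subgroup, so the degree is at least $m-1$. By (ii), this action is a giant as well, and its degree must then be $m-1$.

Each sub-block of $a$ is therefore stabilized by $T_a\cap T_b$ for a unique block $b\ne a$. This identifies the sub-blocks, $H_O$-equivariantly, with the ordered pairs of distinct blocks. Merging $(a,b)$ with $(b,a)$ gives $A_m$ or $S_m$ acting on unordered pairs, which is a section of type (ii). We conclude that every nontrivial orbit of $T\cong A_m$ is the natural action on $m$ points.

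\paragraph{Counting the factors}
A point moved by $T$ is determined by its $T$-orbit together with its stabilizer in $T$, and there are $m$ possible stabilizers. Thus the support of $T$ is a grid preserved by $H$, with one side of length $m\ge n_0$. By (iii), the other side is smaller than $n_0$. So $T$ moves fewer than $n_0m$ points.

The same bound holds for every $T_i$, and every point is moved by some $T_i$. Hence $r\ge N'/(n_0m)$, and
\[
\log|G|\ge r\log(m!/2)\ge rm\ge N'/n_0\ge N/(n_0^2S).
\]
This contradicts \eqref{eq:order}.
\end{proof}

\end{document}
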